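\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{The Sign of Strategic Interaction\\ in a Single Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Can one network reveal whether a network statistic encourages or discourages linking, with no restriction on homophily across observed types or on equilibrium selection? We study pairwise stable networks with i.i.d.\ shocks and one endogenous statistic. Let the shock CDF $F$ be known, continuous and strictly increasing. If $F$ and $1-F$ are log-concave, the sign of the strategic coefficient is point identified for every nonconstant statistic and every network size. Any test of no interaction then becomes a finite-sample sign test, at a polynomial cost in size: after a rejection, report the sign from the regression that ignores endogeneity. For every other such $F$, there is a statistic for which interaction is detectable but no procedure can sign it. We also treat unknown $F$. For common friends, with logistic shocks, finitely many types of comparable size and link frequencies of order $\rho\ge(\log n)^2/n$, the sign of a coefficient $\gamma$ can be recovered under every selection if $|\gamma|(n\rho)^{3/2}\to\infty$, and cannot be if this quantity tends to zero.
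\end{abstract}

\section{Introduction}

The first thing one wants to know about strategic interdependence in a network is its direction. If common friends make a link more attractive, subsidized links encourage further links. If they make it less attractive, subsidized links crowd others out.

Learning the direction from one network appears difficult. The number of common friends depends on all the shocks, and the observed equilibrium may have been selected from many after those shocks were realized. A regression of links on common friends therefore has no evident structural meaning. \citet{gaoli} address these problems in the model
\[
Y_{ij}=\ind\{Z_{ij}'\beta_0+\gamma_0X_{ij}\ge\varepsilon_{ij}\},
\]
where $X_{ij}$ is a function of the other links. Their \emph{bounding-by-$c$} inequalities yield finite-sample confidence sets under any selection, and their main empirical finding is that these sets certify $\gamma_0>0$.

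That certificate depends on the functional form in $Z_{ij}$. If each conditioning cell has its own intercept and contains both a link and a non-link, their parametric confidence sets contain $\gamma=0$, however clustered the network is (Section~\ref{subsec:sandwich}). We ask whether the sign is then lost. More precisely, \emph{if one can tell that links interact, can one also tell in which direction?}

For a scalar statistic and a known, continuous, strictly increasing shock CDF $F$, we give a complete answer. Call $F$ \emph{bi-log-concave} if $\log F$ and $\log(1-F)$ are concave, as in logit and probit. In that case a network distribution compatible with both signs must have independent links, and this identifies the sign (Theorem~\ref{thm:id}). The sample counterpart is simple. Run any test of $\gamma_0=0$ and, if it rejects, announce the sign of the coefficient in the \emph{naive} binary regression of $Y_{ij}$ on $(Z_{ij},X_{ij})$. With a fixed number of covariates, the probability of a wrong announcement is at most the size of the test times a polynomial in the number of agents $n$ (Theorem~\ref{thm:test}). This holds for every statistic, density and selection.

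The shape restriction is also necessary. If $F$ is not bi-log-concave, as with Student-$t$ shocks, we construct a statistic for which the two signs generate almost the same distribution, although that distribution is almost singular to every model without interaction (Theorem~\ref{thm:converse}). When $F$ is unrestricted, stochastic dominance of the statistic on links over the statistic on non-links takes the place of the regression sign. Without covariates, every finitely supported pattern lacking such an ordering can be approximated under both signs.

Finally, we find the threshold for the common-friend count with logistic shocks and finitely many types of comparable size (Theorem~\ref{thm:cf}). Suppose that cell link frequencies are of order $\rho\ge(\log n)^2/n$ and bounded away from one. Under any selection, the naive sign is correct with probability tending to one when $|\gamma_0|(n\rho)^{3/2}\to\infty$. When this quantity tends to zero, no rule improves on a coin toss in the worst case. Our finite-sample test reaches the threshold up to a factor $\sqrt{\log n}$.

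\subsubsection*{Related Literature}

Apart from \citet{gaoli}, the closest paper is \citet{pelican}, who construct exact and locally best tests of $\gamma=0$ against $\gamma>0$ from one directed network with degree heterogeneity. Their size guarantee concerns $\gamma=0$, where the model is complete. We control errors over the whole half-line of the opposite sign, where it is generally incomplete. \citet{depaulatang} sign interaction effects using many plays of a game of incomplete information. \citet{gaolixu} give point-identification results with fixed effects for logistic shocks and statistics with an invariance property. We know of no earlier finite-sample sign test for pairwise stable networks with unrestricted type effects, and no earlier characterization of when detection implies signing.

Our starting inequality bounds the probability of an outcome by the probability that it is an equilibrium \citep{abj}. \citet{koh} shows that this bound is log-concave in the payoff parameters under log-concave shocks, and uses this to compute outer sets from many markets. We add the observation that the bound is a probability distribution on the hyperplane $\gamma=0$ separating the two signs, and develop its consequences and its converse. The term bi-log-concave is from \citet{dumbgen}. Theorem~\ref{thm:test}(i) follows the logic of universal inference \citep{wasserman}, which \citet{kaido} extend to incomplete models. Our converse uses soft covering \citep{wyner,cuff}. The score for common friends is related to the signed triangle count of \citet{bubeck}.

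Section~\ref{sec:model} treats identification, Section~\ref{sec:inf} finite-sample inference and its limits, and Section~\ref{sec:cf} common friends. Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Model and Identification}\label{sec:model}

\subsection{Setup and Assumptions}

There are $n\ge3$ agents and $N=\binom n2$ dyads, written $e=ij$. A network is a vector $y\in\{0,1\}^N$. We condition on the covariates $Z_e\in\R^d$, whose span includes the constant. The statistic $X_e(y)$ is a known real function that does not depend on $y_e$. For $\theta=(\beta,\gamma)\in\R^{d+1}$, put $\delta_e(y;\theta):=Z_e'\beta+\gamma X_e(y)$. A network is \emph{stable} if
\[
y_e=\ind\{\varepsilon_e\le\delta_e(y;\theta)\}\quad\text{for every }e.
\]

\begin{assumption}[Stability]\label{ass:stable}
The observed network $Y$ is almost surely stable at $\theta_0$.
\end{assumption}

\begin{assumption}[Shocks]\label{ass:iid}
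Given the covariates, the $\varepsilon_e$ are i.i.d.\ with a CDF $F$ in a known class $\cF$.
\end{assumption}

Both assumptions are maintained throughout. Let $\cP(\theta,F)$ be the set of distributions of $Y$ that they permit at $(\theta,F)$. Selection may be randomized and may depend on all the shocks.

In the \emph{parametric} case, $\cF=\{F\}$ with $F$ continuous and strictly increasing on $\R$, and we drop $F$ from the notation. The model is \emph{saturated} if the dyads are divided into cells $k=1,\dots,\kappa$ and $Z_e'\beta=\beta_k$ in cell $k$. We write $N_k$, $m_k$ and $\hat p_k=m_k/N_k$ for the size, link count and link frequency of a cell.

\subsection{From the Sandwich to a Likelihood Bound}\label{subsec:sandwich}

\citet{gaoli} measure violations of
\[
\frac1{N_k}\sum_{e\in k}Y_e\ind\{\delta_e\le c\}\ \le\ F(c)\ \le\ 1-\frac1{N_k}\sum_{e\in k}(1-Y_e)\ind\{\delta_e\ge c\}
\]
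over cells $k$ and thresholds $c$. Consider the saturated parametric model with all $\hat p_k\in(0,1)$. At $\gamma=0$ and $\beta_k=F^{-1}(\hat p_k)$, the two bounds are $\hat p_k\ind\{c\ge\beta_k\}$ and $1-(1-\hat p_k)\ind\{c\le\beta_k\}$. No inequality is violated, so no nondecreasing aggregation of violations rejects this point.

The sandwich would hold for any endogenous regressor. The next bound uses the further fact that $X$ is a function of $Y$. Define
\[
L_{\theta,F}(y):=\prod_eF(\delta_e(y;\theta))^{y_e}\,[1-F(\delta_e(y;\theta))]^{1-y_e}.
\]
This is the likelihood of the naive regression. It is also the probability that the fixed network $y$ is stable. Hence
\begin{equation}\label{eq:cap}
P(y)\le L_{\theta,F}(y)\quad\text{for all }y\text{ and all }P\in\cP(\theta,F).
\end{equation}
The sum of $L_{\theta,F}$ over $y$ is the expected number of stable networks, which can be very large. At $\gamma=0$ it equals one.

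\subsection{Identification of the Sign}

\begin{thm}[Sign Identification]\label{thm:id}
Consider the parametric case with $F$ bi-log-concave, and suppose that some $X_e$ is not a constant function of $y$. If $\cP(\theta)\cap\cP(\tilde\theta)\ne\varnothing$, then $\sgn\gamma=\sgn\tilde\gamma$.
\end{thm}

Here $\sgn$ takes values in $\{-1,0,1\}$. The theorem holds at a single value of the covariates, so it needs no exclusion or support condition. It concerns the distribution of $Y$, which could be learned from many networks. We turn next to a single draw.

\section{Finite-Sample Inference on the Sign}\label{sec:inf}

\subsection{The Naive Sign}

Let $L^+(y)$, $L^-(y)$ and $L^0(y)$ be the suprema of $L_{\theta,F}(y)$ over $\beta$, over $F\in\cF$, and over $\gamma\ge0$, $\gamma\le0$ and $\gamma=0$, respectively. Define
\[
\hat s(y):=\sgn\{L^+(y)-L^-(y)\},\qquad M(y):=\min\{L^+(y),L^-(y)\}.
\]
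When the naive maximum likelihood estimate exists and is unique, $\hat s$ is the sign of its strategic coefficient. The quantity $M\ge L^0$ is the best fit available to the losing sign. The next lemma says when that fit is no better than the fit without interaction.

\begin{lem}[The Losing Sign]\label{lem:losing}
\textup{(i)} In the parametric case with $F$ bi-log-concave, $M(y)=L^0(y)$ for every $y$.

\textup{(ii)} Let the model be saturated and let $\cF$ consist of all continuous, strictly increasing, bi-log-concave CDFs. Then $L^-(y)=L^0(y)$ if, in every cell with $0<\hat p_k<1$, the mean of $X_e(y)$ on links is at least its mean on non-links.

\textup{(iii)} Let the model be saturated and let $\cF$ consist of all CDFs. Then $L^-(y)=L^0(y)$ if, in every such cell, the empirical distribution of $X_e(y)$ on links first-order stochastically dominates that on non-links.
\end{lem}

Reversing the orderings in (ii) and (iii) gives $L^+(y)=L^0(y)$.

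\subsection{Sign Tests and Their Validity}

Given a set of networks $\cR$, we announce $\hat s(Y)$ if $Y\in\cR$ and abstain otherwise. The worst-case probability of a wrong announcement is
\[
\mathrm{err}(\cR):=\sup_{\theta,\ F\in\cF}\ \sup_{P\in\cP(\theta,F)}P\big(Y\in\cR,\ \hat s(Y)\ne\sgn\gamma\big).
\]

\begin{thm}[Finite-Sample Sign Tests]\label{thm:test}
For every $n$, $X$, $\cF$ and $\cR$, we have $\mathrm{err}(\cR)\le\sum_{y\in\cR}M(y)$. In particular:
\begin{itemize}
\item[(i)] If $q$ is any probability mass function on networks and $\cR=\{y:M(y)\le\alpha q(y)\}$, then $\mathrm{err}(\cR)\le\alpha$.
\item[(ii)] In the parametric case with $F$ bi-log-concave, if $\cR$ has size at most $a$ as a test of $\gamma=0$, then $\mathrm{err}(\cR)\le6(3N^3)^d\,a$.
\item[(iii)] If, in addition, the model is saturated and the size is at most $a$ conditional on every value of $(m_1,\dots,m_\kappa)$, then $\mathrm{err}(\cR)\le Ka$, where $K:=\prod_k2\sqrt{N_k}$.
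\end{itemize}
\end{thm}

Part (ii) transfers power as well as validity: the correct sign is announced with probability at least $P(Y\in\cR)-\mathrm{err}(\cR)$. The test $\cR$ need not involve $X$ or have a direction of its own.

Part (i) is the easiest to compute. To obtain $q$, order the dyads and multiply one-step forecasts, for example from a logit fitted to the earlier dyads with the statistic evaluated on the links revealed so far. The forecasts need not be correctly specified. For known bi-log-concave $F$, the test compares $q(Y)$ with the maximized likelihood of the model without interaction. Part (i) also remains valid if $L^\pm$ are replaced by upper bounds in both $\hat s$ and $M$. In the saturated model with unrestricted $F$, isotonic regression within each cell supplies such bounds. No equilibrium is computed.

\begin{rem}[Sparse Networks with Unrestricted $F$]
Let the model be saturated with $X\ge0$, and let $w_k$ count the non-links in cell $k$ with $X_e>0$. If $\gamma\le0$, the factor of $L_{\theta,F}$ from cell $k$ is at most $t^{m_k}(1-t)^{N_k-m_k-w_k}$, where $t=F(\beta_k)$. Maximizing over $t$ gives, whenever $m_k+w_k<N_k$ for all $k$,
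\[
L^-\le L^0\prod_k\Big(1-\frac{m_k}{N_k-w_k}\Big)^{-w_k}.
\]
For common friends with bounded degrees and cells of size proportional to $n^2$, both $m_k$ and $w_k$ are $O(n)$, so the product is bounded. In such networks, leaving $F$ unrestricted costs only a constant factor in the evidence against $\gamma\le0$.
\end{rem}

\begin{rem}[The Size Adjustment Is Needed]
Take one cell, logistic $F$, $\theta_0=(0,1)$ and $X_e(y)=F^{-1}\big((1+\sum_{f\ne e}y_f)/(N+1)\big)$. The game is supermodular, so a stable network exists. In a network with $0<m<N$ links, every link has a smaller statistic than every non-link, a form of the exclusion bias of \citet{guryan}. Thus $\hat s=-1$, which is wrong. Also $L_{\theta_0}=(N/(N+1))^NL^0\ge L^0/3$.

For each $0<m<N$ independently, put $\lfloor\binom Nm/N\rfloor$ randomly chosen networks with $m$ links into $\cR$. The conditional size is at most $a=1/N$. At most one network is stable for each $m$, so if $\nu$ of these values of $m$ have a stable network, $\cR$ contains one with probability at least $1-(1-a/2)^\nu\ge a\nu/4$. Stirling's formula gives $\E\nu\ge c\sqrt N$. For some $\cR$, selecting from $\cR$ whenever possible therefore gives $\mathrm{err}(\cR)\ge ca\sqrt N/4$. With one cell, the order of $K$ cannot be improved.
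\end{rem}

\subsection{Necessity of the Conditions}

In the next definition and theorem, $Z_e=1$.

\begin{defn}
Two structures $(\theta^+,F^+)$ and $(\theta^-,F^-)$ with $\gamma^+>0>\gamma^-$ are \emph{confounded} if, for some $c>0$ and all large $n$, there are a statistic $X$ and a nonempty set of networks $\cR_n$ such that:
\begin{itemize}
\item[(a)] $X_e(y)=\Phi_n(y_{-e},1)-\Phi_n(y_{-e},0)$, where $\Phi_n$ is invariant to relabeling the agents and bounded uniformly in $n$;
\item[(b)] $\cR_n$ has probability at most $e^{-cn^2}$ under every model with $\gamma=0$;
\item[(c)] each of $\cP(\theta^\pm,F^\pm)$ contains a distribution within total variation distance $e^{-cn}$ of the uniform distribution on $\cR_n$.
\end{itemize}
\end{defn}

Under (a), a stable network exists for all parameters and shocks. Indeed, among the maximizers of the potential
\begin{equation}\label{eq:potential}
\sum_ey_e(Z_e'\beta-\varepsilon_e)+\gamma\Phi_n(y),
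\end{equation}
any one with the most links is stable. Conditions (b) and (c) say that interaction is easy to detect and that its direction cannot be learned from one draw.

\begin{thm}[Detection without Direction]\label{thm:converse}
\textup{(i)} If $F$ is continuous and strictly increasing but not bi-log-concave, then $((b,g),F)$ and $((b,-g),F)$ are confounded for some $b\in\R$ and $g>0$.

\textup{(ii)} Let $(Y_*,X_*)$ be finitely supported, with $Y_*$ binary and nondegenerate. Suppose that neither of the two conditional distributions of $X_*$ given $Y_*$ stochastically dominates the other. Then $((0,1),F^+)$ and $((0,-1),F^-)$ are confounded for some CDFs $F^\pm$. For any $\zeta>0$, the construction can be made so that, for all $y\in\cR_n$, the empirical distribution of $(y_e,X_e(y))$ is within total variation distance $\zeta$ of the distribution of $(Y_*,X_*)$.
\end{thm}

Part (ii) explains why Lemma~\ref{lem:losing}(iii) asks for dominance. Part (i) completes the answer to our question.

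\begin{cor}[When Detection Implies Signing]\label{cor}
In the parametric case, $F$ is bi-log-concave if and only if it has the following property. Take any fixed $d$, any sequence of covariates and statistics, and any tests $\cR_n$ of $\gamma=0$ whose sizes are $O(n^{-r})$ for every $r$. Then there are rules $s_n$ such that
\[
\sup_\theta\sup_{P\in\cP(\theta)}P\big(Y\in\cR_n,\ s_n(Y)\ne\sgn\gamma\big)\to0.
\]
When the property holds, one can take $s_n=\hat s$.
\end{cor}

\section{Common Friends}\label{sec:cf}

We now ask how weak an effect can be signed. Fix a constant $\Gamma\ge4$.

\begin{assumption}[Common Friends]\label{ass:cf}
$X_{ij}(y)=\sum_{l\ne i,j}y_{il}y_{jl}$, and $F$ is the standard logistic CDF $\Lambda$. Agents have observed types, each with at least $n/\Gamma$ members. The model is saturated in the unordered pairs of types.
\end{assumption}

Let $\bar X_k$ be the mean of $X_e$ in cell $k$, and put
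\[
S:=\sum_k\sum_{e\in k}(y_e-\hat p_k)X_e,\qquad V:=\sum_k\sum_{e\in k}(X_e-\bar X_k)^2.
\]
When all $\hat p_k\in(0,1)$, $S$ is the derivative in $\gamma$ of the concave log-likelihood at the restricted maximum, so $\hat s=\sgn S$. With one type, $\hat s=1$ exactly when the global clustering coefficient exceeds the density.

The \emph{permutation $p$-value} of a statistic is the fraction of networks with the observed cell counts at which it is at least as large as observed. Let $\cR_\alpha$ be the set of networks at which $|S|$, $-V$ or $\max_eX_e$ has permutation $p$-value at most $\alpha/(3K)$. By Theorem~\ref{thm:test}(iii), $\mathrm{err}(\cR_\alpha)\le\alpha$ for every $n$.

A statement about power must refer to the realized density, since selection might produce an empty or complete network. Define
\[
\cD:=\big\{y:\ \rho\le\hat p_k\le\min(\Gamma\rho,\,1-1/\Gamma)\text{ for all }k\big\},\qquad h:=|\gamma|(n\rho)^{3/2}.
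\]

\begin{thm}[Threshold for the Sign]\label{thm:cf}
Under Assumption~\ref{ass:cf}, there are $c,C,n_0>0$, depending only on $\Gamma$, such that the following hold for $n\ge n_0$, $(\log n)^2/n\le\rho\le1/4$ and $\gamma\ne0$.
\begin{itemize}
\item[(i)] For every $\beta$ and every $P\in\cP(\beta,\gamma)$,
\[
P\big(Y\in\cD,\ \hat s(Y)\ne\sgn\gamma\big)\le Ce^{-ch^2}+1/n.
\]
\item[(ii)] If $h\ge C\sqrt{\log n}$ and $\alpha\ge1/n$, then for every $\beta$ and every $P\in\cP(\beta,\gamma)$,
\[
P\big(Y\in\cD,\text{ and }Y\notin\cR_\alpha\text{ or }\hat s(Y)\ne\sgn\gamma\big)\le1/n.
\]
\item[(iii)] If $h\le1$, there are $\beta$ and $P\in\cP(\beta,\gamma)$ such that $P$ is within total variation distance $Ch+3/n$ of the distribution with independent links of probability $2\rho$.
\end{itemize}
\end{thm}

Parts (i) and (ii) place no upper bound on $|\gamma|$ and do not require a unique equilibrium. Part (iii) applies to both $\gamma$ and $-\gamma$. Hence, as $h\to0$ and $n\to\infty$, the two signs can be indistinguishable while $Y\in\cD$ with probability tending to one.

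The simulations of \citet{gaoli} use a fixed $\beta$ and a fixed nonzero coefficient on $X_{ij}/(n-2)$. In such a design the index is bounded, so $Y\in\cD$ with probability tending to one for suitable constants $\rho$ and $\Gamma$, and $h$ has order $\sqrt n$. The test $\cR_\alpha$ thus certifies the correct sign with probability tending to one under every selection, even when all cell intercepts are left free.

\section{Conclusion}\label{sec:con}

With known bi-log-concave shocks, strong evidence of interaction is also evidence of its direction, and the direction is that of the naive regression. No other continuous, strictly increasing shock distribution has this property for all statistics.

The results have limits. They concern one endogenous statistic, and they rely on the assumed shock model, so omitted latent homophily can be mistaken for interaction. Theorem~\ref{thm:converse} gives exponentially close distributions, not identical ones, and its statistics are built for the purpose. We do not know whether common friends can be confounded in this way. Finally, at a fixed level $\alpha$, our power guarantee for $\cR_\alpha$ requires an effect larger than the threshold by a factor $\sqrt{\log n}$.

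\section*{Appendix: Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:id}}]
Let $P$ lie in both sets and suppose that the signs differ, with $\gamma\ne0$, say. For some $\lambda\in[0,1]$, the point $\lambda\theta+(1-\lambda)\tilde\theta$ has the form $(\bar\beta,0)$. Since $\delta_e(y;\theta)$ is linear in $\theta$, the map $\theta\mapsto\log L_\theta(y)$ is concave. By \eqref{eq:cap},
\[
P(y)\le L_\theta(y)^\lambda L_{\tilde\theta}(y)^{1-\lambda}\le L_{(\bar\beta,0)}(y)\quad\text{for all }y.
\]
The two ends each sum to one, so they are equal. Under $P$, links are therefore independent with probabilities $p_e\in(0,1)$, and $Y_e$ is independent of $X_e(Y)$. Using \eqref{eq:cap} again,
\[
0\le\E_P\log\frac{L_\theta(Y)}{P(Y)}=-\sum_e\E_P\,\mathrm{KL}\big(p_e\,\|\,F(\delta_e(Y;\theta))\big),
\]
where $\mathrm{KL}$ is the Bernoulli Kullback--Leibler divergence. As $P$ has full support, $F(\delta_e(y;\theta))=p_e$ for all $e$ and $y$. Since $F$ is strictly increasing and $\gamma\ne0$, every $X_e$ is constant, a contradiction.
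\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:losing}}]
(i) If $\gamma^+\ge0\ge\gamma^-$, the segment from $\theta^+$ to $\theta^-$ meets $\{\gamma=0\}$. Concavity gives $\min\{L_{\theta^+}(y),L_{\theta^-}(y)\}\le L^0(y)$. Take suprema.

(ii), (iii) Let $\gamma\le0$. Here $L^0=\prod_k\max_{t\in[0,1]}t^{m_k}(1-t)^{N_k-m_k}$, and cells with $\hat p_k\in\{0,1\}$ contribute one. It suffices to bound the factor of $L_{\theta,F}$ from each other cell by $t_1^{m_k}(1-t_0)^{N_k-m_k}$ for some $t_1\le t_0$. In (ii), use Jensen's inequality, with $t_1$ and $t_0$ the values of $F$ at the mean index on links and on non-links. In (iii), use the inequality of arithmetic and geometric means, with $t_1$ and $t_0$ the means of $F(\delta_e)$ on links and on non-links. In each case $t_1\le t_0$ follows from the assumed ordering, because $x\mapsto F(\beta_k+\gamma x)$ is nonincreasing.
\end{proof}

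\begin{proof}[\textbf{Proof of Theorem~\ref{thm:test}}]
If $\gamma>0$ and $\hat s(y)\ne1$, then \eqref{eq:cap} gives $P(y)\le L^+(y)=M(y)$. The case $\gamma<0$ is symmetric. If $\gamma=0$, then $P(y)\le L^0(y)\le M(y)$. Summing over $\cR$ proves the first claim and (i). In (ii) and (iii), $M=L^0$ by Lemma~\ref{lem:losing}.

(ii) Let $\Lambda$ be the logistic CDF, and put $c_j:=F^{-1}(\Lambda(j/N))$ for integers $|j|\le N(N+1)$. Call two values of $\beta$ equivalent if they give the same indicators $\ind\{Z_e'\beta\le c_j\}$ for all $e$ and $j$. These indicators correspond to $Q=N(2N(N+1)+1)$ half-spaces in $\R^d$. By the standard bound for half-spaces, there are at most $\sum_{i\le d}\binom Qi\le(Q+1)^d\le(3N^3)^d$ classes. Let $\mathcal B$ contain one point from each.

Fix $y$. The covariates span the constant, so $L^0(y)\ge2^{-N}$. Choose $\beta$ with $L_{(\beta,0)}(y)\ge L^0(y)/2$, and let $\beta'\in\mathcal B$ be equivalent to it. Each factor of $L_{(\beta,0)}(y)$ is at least $2^{-N-1}$, so its log-odds exceed $-(N+1)$. The corresponding factor at $\beta'$ therefore either has log-odds within $1/N$ of these, or is at least $\Lambda(N+1)\ge\exp(-1/N)$. Since $\log\Lambda$ is 1-Lipschitz, in both cases it is at least $\exp(-1/N)$ times the factor at $\beta$. Hence $L^0(y)\le6\sum_{\beta'\in\mathcal B}L_{(\beta',0)}(y)$. Sum over $y\in\cR$.

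(iii) The function $L^0$ depends only on the cell counts. Under $\gamma=0$, networks with the same counts are equally likely, so $\cR$ contains at most a fraction $a$ of them. Thus
\[
\sum_{y\in\cR}L^0(y)\le a\prod_k\sum_{m=0}^{N_k}\binom{N_k}m\Big(\frac m{N_k}\Big)^m\Big(1-\frac m{N_k}\Big)^{N_k-m}.
\]
Each inner sum is at most $2\sqrt{N_k}$. This is because the $\mathrm{Beta}(\frac12,\frac12)$ mixture gives every binary string of length $N_k$ at least $1/(2\sqrt{N_k})$ times its maximized Bernoulli likelihood \citep{willems}.
\end{proof}

Below, $H$ denotes entropy and $I$ mutual information. Constants $c>0$ may change from line to line.

\begin{lem}[Realizing a Pattern]\label{lem:code}
Let $W=(Y_*,X_*)$ be finitely supported with $\pi:=\Prob(Y_*=1)\in(0,1)$, and let $\gamma^+>0>\gamma^-$. Suppose that each of the structures $(\beta^\pm,\gamma^\pm,F^\pm)$ admits a coupling of $W$ with some $\varepsilon\sim F^\pm$ in which $\Prob(W=w\mid\varepsilon)$ takes finitely many values and
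\[
Y_*=\ind\{\varepsilon\le\beta^\pm+\gamma^\pm X_*\}\ \text{a.s.},\qquad I(\varepsilon;W)<H(Y_*).
\]
Then the structures are confounded. For any $\zeta>0$, the empirical distribution of $(y_e,X_e(y))$ on $\cR_n$ can be kept within $\zeta$ of the distribution of $W$.
\end{lem}

\begin{proof}
Choose $\tau_1<\tau<\tau_2<H(Y_*)$ with $\tau_1$ above both mutual informations. Reduce $\zeta$ so that the binary entropy is at least $\tau_2$ on $[\pi-2\zeta,\pi+2\zeta]$. A network whose density lies in this interval has probability at most $e^{-N\tau_2}$ under every distribution with i.i.d.\ links. Draw $J=\lceil e^{N\tau}\rceil$ independent arrays $w^j=(y^j_e,x^j_e)_e$, with entries i.i.d.\ as $W$.

\emph{Step 1: separation.} Call $j$ \emph{good} if two conditions hold. First, the empirical distribution of $w^j$ is within $\zeta$ of the distribution of $W$. Second, $y^j$ is at Hamming distance at least three from $\sigma y^l$, for all indices $l$ and relabelings $\sigma$ with $(l,\sigma)\ne(j,\mathrm{id})$.

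For large $n$, the first condition fails with probability at most $e^{-cN}$. Given that it holds, the second fails for some $l\ne j$ with probability at most $n!\,JN^2e^{-N\tau_2}\le e^{-cN}$. Now let $l=j$, and let $\sigma$ move $k\ge2$ agents. It moves at least $k(n-2)/2$ dyads, and its cycles on these contain at least $k(n-2)/6$ disjoint pairs $\{e,\sigma e\}$. The two entries of $y^j$ on a pair differ with probability $2\pi(1-\pi)$, independently across pairs. So $y^j$ and $\sigma y^j$ are within distance two with probability at most $e^{-ckn}$. There are at most $n^k$ such relabelings. In total, $j$ is good with probability at least $1-e^{-cn}$.

\emph{Step 2: soft covering.} Fix one of the structures, and let $\varepsilon$ now denote a shock array. Put
\[
\ell(\varepsilon,w):=\prod_e\frac{\Prob(W=w_e\mid\varepsilon_e)}{\Prob(W=w_e)},\qquad\bar\ell(\varepsilon):=\frac1J\sum_j\ell(\varepsilon,w^j).
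\]
Then $\ell(\cdot,w)$ is the density, relative to the i.i.d.\ shock distribution, of an array drawn from the coupling given $w$. For fixed $\varepsilon$, each $\ell(\varepsilon,w^j)$ has mean one. Split $\ell$ according to whether it exceeds $e^{N\tau_1}$. The average of the lower parts has variance at most $e^{N\tau_1}/J$. The upper part has total expectation equal to the probability, under the coupling, that $\log\ell>N\tau_1$. Under the coupling, $\log\ell$ is a sum of $N$ bounded i.i.d.\ terms with mean below $\tau_1$, so this probability is at most $e^{-cN}$. Hence $\E\|\bar\ell-1\|_1\le e^{-cN}$ for large $n$.

By Steps 1 and 2, we can fix the arrays so that the fraction of indices that are not good, plus $\|\bar\ell-1\|_1$ for each of the two structures, is at most $e^{-cn}$.

\emph{Step 3: the statistic.} If $y$ is within distance one of $y^j$ for a good $j$, set $\Phi_n(\sigma y):=\sum_ex^j_e(y_e-y^j_e)$ for every $\sigma$. Set $\Phi_n:=0$ elsewhere. Separation makes this well defined. It satisfies (a), and $X_e(y^j)=x^j_e$ for good $j$. Let $\cR_n:=\{y^j:j\text{ good}\}$. Its probability under i.i.d.\ links is at most $Je^{-N\tau_2}$, which gives (b).

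\emph{Step 4: the selection.} Given $\varepsilon$, draw $j$ with probability proportional to $\ell(\varepsilon,w^j)$, or arbitrarily if $\bar\ell(\varepsilon)=0$. Select $y^j$ if it is stable, and otherwise a stable maximizer of \eqref{eq:potential}. Compare this with drawing $j$ uniformly and then $\varepsilon$ from $\ell(\cdot,w^j)$. The two distributions of $(j,\varepsilon)$ are at total variation distance $\|\bar\ell-1\|_1/2$. Under the second, $y^j$ is almost surely stable whenever $j$ is good. This gives (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
We verify the hypotheses of Lemma~\ref{lem:code}.

(i) Exchanging links with non-links and $\varepsilon$ with $-\varepsilon$ if necessary, assume that $\log F$ is not concave. It is continuous, so it is not midpoint concave. Choose $b$ and $g>0$ such that $u_\pm:=F(b\pm g)$ and $u_0:=F(b)$ satisfy $u_+u_->u_0^2$.

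Let $\eta>0$ be small and let $\varepsilon\sim F$. Given $\varepsilon$, set $X_*=\pm1$ with probabilities $\eta\ind\{\varepsilon\le b\pm g\}/u_\pm$, and $X_*=0$ otherwise. Write $\eta\,\omega(\varepsilon)$ for the sum of these two probabilities, so that $\omega$ is bounded and $\E\omega=2$. Put $Y_*:=\ind\{\varepsilon\le b+gX_*\}$. Each of the values $X_*=\pm1$ has probability $\eta$ and implies $Y_*=1$. Also $\pi=u_0+O(\eta)$. Therefore
\begin{align*}
H(Y_*)-I(\varepsilon;W)&=\E\log\frac{\Prob(X_*\mid Y_*)}{\Prob(W\mid\varepsilon)}\\
&=\eta\log\frac{u_+u_-}{\pi^2}+(\pi-2\eta)\log\Big(1-\frac{2\eta}\pi\Big)-\E[(1-\eta\omega)\log(1-\eta\omega)]\\
&=\eta\log\frac{u_+u_-}{u_0^2}+O(\eta^2),
\end{align*}
which is positive for small $\eta$. This is the coupling for $(b,g)$. The pair $(Y_*,-X_*)$ has the same distribution as $W$, and together with the same $\varepsilon$ it gives the coupling for $(b,-g)$.

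(ii) Since the distribution on non-links does not dominate, there is an $s$ outside the support of $X_*$ such that $r_1:=\Prob(X_*>s\mid Y_*=1)$ and $r_0:=\Prob(X_*<s\mid Y_*=0)$ satisfy $r:=r_0+r_1>1$. Fix $b>\max|X_*|$ and a small $\eta>0$. If $Y_*=1$ and $X_*>s$, set $\varepsilon=s$ with probability $\eta/\pi$. If $Y_*=0$ and $X_*<s$, set $\varepsilon=s$ with probability $\eta/(1-\pi)$. In all remaining cases, set $\varepsilon=-b$ if $Y_*=1$ and $\varepsilon=b$ if $Y_*=0$. Then $Y_*=\ind\{\varepsilon\le X_*\}$. Write
\[
H(Y_*)-I(\varepsilon;W)=\E\log\frac{\Prob(\varepsilon)}{\Prob(Y_*)\Prob(\varepsilon\mid W)}.
\]
The event $\varepsilon=s$ contributes $\eta r\log r$. The event $\varepsilon=-b$ contributes
\[
(\pi-\eta r_1)\log(1-\eta r_1/\pi)-r_1(\pi-\eta)\log(1-\eta/\pi)=O(\eta^2),
\]
and $\varepsilon=b$ likewise contributes $O(\eta^2)$. The total is positive for small $\eta$. Let $F^+$ be the CDF of $\varepsilon$. The same construction applied to $-X_*$ gives $F^-$.
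\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
If $F$ is bi-log-concave, apply Theorem~\ref{thm:test}(ii). Otherwise take the statistic and the sets $\cR_n$ from Theorem~\ref{thm:converse}(i). Their sizes are at most $e^{-cn^2}$. Under the uniform distribution on $\cR_n$, any rule differs from one of the two signs with probability at least $1/2$. Its error probability under the structure with that sign is at least $1/2-e^{-cn}$.
\end{proof}

We now work under Assumption~\ref{ass:cf}, with $n$ large and $n\rho\ge(\log n)^2$. Constants depend only on $\Gamma$ and on the numbers $r$ and $C_G$ below, which will be chosen as functions of $\Gamma$.

Call $p=(p_k)$ \emph{admissible} if its entries satisfy the bounds that define $\cD$. Let $P_p$ be the distribution with independent links and these cell probabilities. Write $p_e$ for the probability of dyad $e$ and $a_e:=y_e-p_e$. Let $A$ and $\Pi$ be the symmetric matrices with zero diagonal and entries $a_{ij}$ and $p_{ij}$. Let $B$ and $U$ be their strictly upper triangular parts. The mean $\E_pX_{ij}=(\Pi^2)_{ij}$ depends only on the cell, and we denote it by $\mu_k(p)$. With $\|\cdot\|$ the operator norm, put
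\[
S_p:=\sum_k\sum_{e\in k}a_e(X_e-\mu_k(p)),\qquad G_p:=\{y:\|B\|\le C_G\sqrt{n\rho}\},
\]
and $\psi_u(t):=\log(1-u+u\exp t)-ut\ge0$. For $u$ in the admissible range, $\psi_u(t)\le ut^2$ when $|t|\le1$. Also $\psi_u(t)\ge c\rho\min(t^2,9)$ for all $t$, because $\psi_u''(t)\ge u(1-u)\exp(-|t|)$.

We use Theorem 5.2 of \citet{lei}: if a graph on $n$ nodes has independent links with probabilities at most $D/n$, where $D\ge c_0\log n$, then its centered adjacency matrix has norm at most $C(r,c_0)\sqrt D$ with probability at least $1-n^{-r}$.

\begin{lem}[Estimates without Interaction]\label{lem:null}
Let $p$ be admissible.
\begin{itemize}
\item[(a)] On $G_p$, $\max_eX_e\le Cn\rho$. If also $\hat p=p$, then $|\bar X_k-\mu_k(p)|\le C\rho$ for all $k$.
\item[(b)] $\E_p[\exp(\lambda S_p)\ind_{G_p}]\le\exp\{C\lambda^2(n\rho)^3\}$ whenever $|\lambda|\le c/(n\rho)$.
\item[(c)] For any fixed $r$, if $C_G$ and $n$ are large enough, then $P_p(G_p^c)\le n^{-r}$ and $P_p(V<c_1n^3\rho^2)\le n^{-r}$, for a constant $c_1>0$.
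\end{itemize}
\end{lem}

\begin{proof}
(a) On $G_p$ we have $\|A\|^2\le4\|B\|^2\le Cn\rho$. Each link of agent $i$ contributes at least $\Gamma^{-2}$ to $(A^2)_{ii}$, so all degrees, and hence all $X_e$, are at most $Cn\rho$. For $i\ne j$,
\begin{equation}\label{eq:expand}
X_{ij}-\E_pX_{ij}=(A^2+A\Pi+\Pi A)_{ij}.
\end{equation}
Sum over distinct $i$ and $j$ of two given types. The term $A^2$ contributes at most $2n\|A\|^2\le Cn^2\rho$ in absolute value. In the other two terms, the total coefficient of $a_e$ depends only on the cell of $e$, so they vanish when $\hat p=p$. Divide by the number of pairs, which is at least $cn^2$.

(b) By \eqref{eq:expand},
\[
S_p=3\sum_{l<i<j}a_{li}a_{lj}a_{ij}+2\sum_i\sum_{l<j}a_{il}a_{ij}p_{lj}=\sum_ea_e\xi_e,
\]
where $\xi_{ij}:=3(B'B)_{ij}+2(AU)_{ij}+2(AU)_{ji}$. In lexicographic order, $\xi_e$ depends only on dyads before $e$. Hence $\exp\{\lambda S_p-\sum_e\psi_{p_e}(\lambda\xi_e)\}$ has mean one. On $G_p$,
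\begin{gather*}
|\xi_e|\le3\|B\|^2+4\|A\|\Gamma\rho\sqrt n\le Cn\rho,\\
\sum_e\xi_e^2\le C\big(n\|B\|^4+\|A\|^2\|U\|_F^2\big)\le Cn^3\rho^2,
\end{gather*}
where $\|\cdot\|_F$ is the Frobenius norm. For $|\lambda|\le c/(n\rho)$, the sum of the $\psi$ terms is thus at most $C\lambda^2(n\rho)^3$ on $G_p$.

(c) The first bound follows from the cited theorem, applied to the bipartite graph on $2n$ nodes whose biadjacency matrix is the upper triangular part of $Y$.

For the second, take disjoint sets $I_1,I_2,I_3$ of $\lfloor n/(3\Gamma)\rfloor$ agents each, all of one type. The numbers of links from the members of $I_1$ into $I_3$ are independent binomials. With probability at least $1-e^{-cn}$, at least half of them exceed $cn\rho$. Condition on all links except those between $I_2$ and $I_3$, fix such an $i\in I_1$, and form $\lfloor|I_2|/2\rfloor$ disjoint pairs $(j,j')$ in $I_2$.

The differences $X_{ij}-X_{ij'}$ are then independent across pairs. Each has the form $x+\Delta$, where $x$ is a constant and $\Delta$ is the difference of two i.i.d.\ binomials. The variance $v$ of $\Delta$ is the same for all pairs, $v\ge cn\rho^2$, and $\E\Delta^4\le v+3v^2$. The variable $T:=v(x+\Delta)^2/(x^2+v)$ is nonnegative and at most $(x+\Delta)^2$. It satisfies $\E T=v$ and $\E T^2\le v+3v^2$. From $\exp(-t)\le1-t+t^2/2$ for $t\ge0$ and Chernoff's bound, the sum of $T$ over the pairs is below half its mean with probability at most
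\[
\exp\{-cnv^2/(v+3v^2)\}\le\exp\{-c\min(n^2\rho^2,n)\}.
\]
This is smaller than any power of $n^{-1}$, so we may take a union bound over $i$. All the dyads involved lie in one cell $k$, and $(X_{ij}-\bar X_k)^2+(X_{ij'}-\bar X_k)^2\ge(X_{ij}-X_{ij'})^2/2$. Summing over the pairs and over $i$ gives $V\ge c_1n^3\rho^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cf}}]
\emph{Step 1: typical networks.} Set $r:=4\kappa+2$ and take $C_G$ from Lemma~\ref{lem:null}(c). A \emph{slice} is a set of networks with given cell counts. There are at most $n^{2\kappa}$ slices. On the slice $\{\hat p=p\}$ we have $L^0=P_p$ and $S=S_p$. This slice is a mode of the cell counts under $P_p$, so it has $P_p$-probability at least $n^{-2\kappa}$.

Let $\cT'$ be the set of $y\in\cD$ with
\begin{equation}\label{eq:typ}
|S|\le C_1\sqrt{(n\rho)^3\log n},\qquad V\ge c_1n^3\rho^2,\qquad\max_eX_e\le C_1n\rho,
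\end{equation}
and let $\cT:=\{y\in\cT':y\in G_{\hat p(y)}\}$. Apply Lemma~\ref{lem:null}, with $\lambda=\pm\sqrt{\log n}\,(n\rho)^{-3/2}$ in part (b). For $C_1$ large enough,
\begin{equation}\label{eq:atyp}
P_p(\hat p=p,\ Y\notin\cT)\le3n^{-r}\quad\text{for every admissible }p.
\end{equation}
By Theorem~\ref{thm:test} and Lemma~\ref{lem:losing}(i), every $P\in\cP(\theta)$ therefore satisfies
\begin{equation}\label{eq:outside}
P\big(Y\in\cD\setminus\cT,\ \hat s\ne\sgn\gamma\big)\le\sum_{y\in\cD\setminus\cT}L^0(y)\le3n^{2\kappa-r}.
\end{equation}

\emph{Step 2: curvature.} Let $y\in\cT'$. For $e$ in cell $k$, put $t_e:=\delta_e(y;\theta)-\logit\hat p_k$, and let $\bar t_k$ be its cell mean. Direct calculation gives
\begin{equation}\label{eq:identity}
\log\frac{L_\theta(y)}{L^0(y)}=\gamma S-\sum_k\sum_{e\in k}\psi_{\hat p_k}(t_e).
\end{equation}
Let $\gamma^*:=C_2\sqrt{\log n}\,(n\rho)^{-3/2}$, with $C_2$ to be chosen. If $|\gamma|\le\gamma^*$, then $|t_e-\bar t_k|\le\gamma^*C_1n\rho\le1$ for large $n$. In a cell with $|\bar t_k|\le2$, the $\psi$ terms sum to at least $c\rho\{N_k\bar t_k^2+\sum_{e\in k}(t_e-\bar t_k)^2\}$. In any other cell, all $|t_e|\ge1$, so they sum to at least $c\rho N_k\ge\frac12c\rho\{N_k+\sum_{e\in k}(t_e-\bar t_k)^2\}$. The squared deviations $(t_e-\bar t_k)^2$ add up to $\gamma^2V$, and $\rho\gamma^2V\ge c_1h^2$. Hence, for a constant $c_2>0$ that does not depend on $C_2$,
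\begin{equation}\label{eq:curv}
\log\frac{L_\theta(y)}{L^0(y)}\le\gamma S-c_2h^2-c_2n^2\rho\sum_k\min(\bar t_k^2,1)\qquad(y\in\cT',\ |\gamma|\le\gamma^*).
\end{equation}

\emph{Step 3: part (ii).} Choose $C_2$ so that $C_1C_2-c_2C_2^2\le-r$. By \eqref{eq:typ} and \eqref{eq:curv}, $L_\theta\le n^{-r}L^0$ on $\cT'$ for every $\beta$ when $|\gamma|=\gamma^*$. The same holds when $|\gamma|>\gamma^*$, by concavity of $\log L_\theta(y)$ along the segment from $(\logit\hat p,0)$ to $\theta$. By \eqref{eq:cap}, $P(\cT')\le n^{2\kappa-r}$ whenever $|\gamma|\ge\gamma^*$.

If $y\in\cD\setminus\cT'$, one of the inequalities in \eqref{eq:typ} fails. Every network in the same slice at which that statistic is at least as extreme lies outside $\cT$. By \eqref{eq:atyp}, the permutation $p$-value is at most $3n^{2\kappa-r}$. This is at most $\alpha/(3K)$ for large $n$, since $K\le n^{2\kappa}$ and $\alpha\ge1/n$. So $\cD\setminus\cT'\subseteq\cR_\alpha$. Together with \eqref{eq:outside}, this bounds the probability in (ii) by $4n^{2\kappa-r}\le1/n$. It also proves (i) for $|\gamma|\ge\gamma^*$.

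\emph{Step 4: part (i) for $|\gamma|<\gamma^*$.} By \eqref{eq:outside}, it suffices to show that $P(Y\in\cT,\ \gamma S\le0)\le C\exp(-c_2h^2)$. Define $f_k(p):=\beta_k+\gamma\mu_k(p)-\logit p_k$. On $\cT$, Lemma~\ref{lem:null}(a) gives $|\bar t_k-f_k(\hat p)|\le C\gamma^*\rho$. Since $n^2\rho(\gamma^*\rho)^2=C_2^2(\log n)/n$, for large $n$ we have
\[
n^2\rho\min(\bar t_k^2,1)\ge\tfrac12n^2\rho\min\{f_k(\hat p)^2,1\}-1.
\]
For admissible $p$ and $p'$,
\[
|\logit p_k-\logit p_k'|\ge\frac{|p_k-p'_k|}{\Gamma\rho},\qquad|\mu_k(p)-\mu_k(p')|\le2\Gamma n\rho\|p-p'\|_\infty.
\]
As $\gamma^*n\rho^2\to0$, it follows that $\|f(p)-f(p')\|_\infty\ge\|p-p'\|_\infty/(2\Gamma\rho)$. Let $p^\circ$ minimize $\|f\|_\infty$ over the admissible vectors. Then $\|f(p)\|_\infty\ge\|p-p^\circ\|_\infty/(4\Gamma\rho)$, and the right side is below one. For $y\in\cT$ with $\gamma S\le0$, inequality \eqref{eq:curv} now gives
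\[
L_\theta(y)\le C\exp(-c_2h^2)\,L^0(y)\prod_k\exp\Big\{-\frac{c(m_k-N_kp_k^\circ)^2}{n^2\rho}\Big\}.
\]
By Stirling's formula, $L^0$ sums to at most $C(n^2\rho)^{-\kappa/2}$ over each slice in $\cD$. The last product sums to at most $C(n^2\rho)^{\kappa/2}$ over integer vectors $(m_k)$. Applying \eqref{eq:cap} proves (i).

\emph{Step 5: part (iii).} Let all cell probabilities equal $p:=2\rho$. Put $\mu:=(n-2)p^2$, $\beta_k:=\logit p-\gamma\mu$ and $\eta:=3np|\gamma|\le6/\sqrt{n\rho}$. Let $Y^-\le Y^0\le Y^+$ be the networks of dyads whose shocks are at most $\logit p-\eta$, $\logit p$ and $\logit p+\eta$, respectively.

By Chernoff's bound, with probability at least $1-1/n$ all degrees of $Y^+$ are at most $3np$. On this event, $|\delta_e(y;\theta)-\logit p|\le\eta$ for all $y\le Y^+$. Let $\Phi_n$ be the triangle count, and select a maximizer of \eqref{eq:potential} over $Y^-\le y\le Y^+$ with the most links. It is stable: optimality covers the dyads in $Y^+-Y^-$, and the bound on the index covers the others. Off this event, select any stable network.

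The graph $Y^+-Y^-$ has independent links of probability at most $Cp\eta\le p$. By the theorem of \citet{lei}, with probability at least $1-1/n$ its adjacency matrix has norm at most $Cnp\eta+C\sqrt{n\rho}\le C\sqrt{n\rho}$. This matrix dominates the absolute value of the upper triangular part of $Y-Y^0$ entry by entry, and hence in norm. Since $Y^0\sim P_p$, Lemma~\ref{lem:null}(c) gives $P(G_p)\ge1-3/n$ after enlarging $C_G$.

The calculation behind \eqref{eq:identity}, centered at $p$, gives $P(y)\le L_\theta(y)\le P_p(y)\exp(\gamma S_p)$. For $0<h\le1$, convexity gives $[\exp(hx)-1]_+\le h\exp x$. The total variation distance is therefore
\[
\sum_y[P(y)-P_p(y)]_+\le\frac3n+h\,\E_p\big[\exp(\gamma S_p/h)\ind_{G_p}\big]\le\frac3n+Ch,
\]
by Lemma~\ref{lem:null}(b) with $|\lambda|=(n\rho)^{-3/2}$.
\end{proof}

\end{document}
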